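# No Choice of ε Makes Support Vector Regression Uniformly Efficient under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian noise of level σ and a target drawn from the Gaussian process of the kernel, we compare Support Vector regression with the Bayes estimate by their squared errors at the $n$ training inputs. For fixed ε/σ and Cσ, where $C$ is the regularization constant, the efficiency in the worst case over Gram matrices is $(\log n)^{-1+o(1)}$. It still tends to zero if ε and $C$ are tuned with knowledge of the target. It stays bounded away from zero if the corners of the loss are rounded on the scale σ.

## 1 Introduction

Support Vector (SV) regression [12] requires the user to pick the width ε of a tube inside which errors are ignored. The standard theoretical guide is due to Smola, Murata, Schölkopf and Müller [10]. For a location parameter in the large sample limit they found that the best ε is proportional to the noise level. With Gaussian noise it is about $0.61\sigma$, and the efficiency is about $0.81$. They pointed out that an SV machine estimates a whole function from a finite sample, and they supported the transfer to that case by experiment.

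The rule was later derived from a Bayesian approximation [5] and used to tune ν–SV regression [8]. Error curves are known for high dimensional random designs [1, 9], and rates are known under regularity conditions on kernel and inputs [4]. For fixed designs there are bounds for quantile losses in an error measure that discounts large errors [6], and bounds for Huber's loss on well spread designs [3]. None of these decides whether some ε has an efficiency guarantee that holds for all kernels and sample sizes.

We show that no ε has one, and we determine the worst case loss of efficiency up to a factor exponential in $\log^* n$. (Here $\log^* n$ is the number of logarithms needed to bring $n$ below 1.) The main obstacle is the tube itself. Its flat part lets the fit give way under arbitrarily small forces, which keeps errors from accumulating. We construct designs in which these flat parts disappear with overwhelming probability, at almost no cost in sample size. The idea of obtaining reliable components by series and parallel composition comes from Moore and Shannon [7]. The matching upper bound uses Talagrand's transportation method [11].

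## 2 Support Vector Regression

Let $K$ be the Gram matrix of the training inputs. Every positive semidefinite $n\times n$ matrix occurs, already for the linear kernel. We use no separate offset. The fitted values are $\hat f=K^{1/2}w$, where $w$ minimizes

$$\frac12\|w\|^2+C\sum_{i=1}^n\rho_\eta\big(y_i-(K^{1/2}w)_i\big),\qquad \rho_\eta(r)=\mathbb E\,|r+\eta u|_\varepsilon . \tag{1}$$

Here $|r|_\varepsilon=\max(0,|r|-\varepsilon)$ and $u$ is uniform on $[-1,1]$. The case $\eta=0$ is Vapnik's loss. For $0<\eta\le\varepsilon$ one obtains the soft insensitive loss of [2].

The data are $y=f_0+\xi$, with independent $f_0\sim N(0,K)$ and $\xi\sim N(0,\sigma^2I)$. The smallest possible risk is that of the posterior mean. It equals $\sigma^2d$, where

$$d=\operatorname{tr}K(K+\sigma^2I)^{-1}\le n .$$

For $K\ne0$ we therefore define the efficiency as $e=\sigma^2d/\mathbb E\|\hat f-f_0\|^2$.

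## 3 Finite Sample Efficiency

The main result concerns Vapnik's loss.

**Theorem 1.** *Let $\eta=0$. There is an absolute constant $c_0$ such that for every $A\ge2$ there are $c_A>0$ and Gram matrices $K_n$ with the following property. With probability tending to one, simultaneously for all $C>0$ and $\varepsilon\ge0$,*

$$\frac{\|\hat f-f_0\|^2}{\sigma^2n}\ \ge\ \begin{cases}c_A\,c_0^{-\log^*n}\log n&\text{if }\varepsilon\le A\sigma,\\ (A-1)^2/4&\text{if }\varepsilon>A\sigma.\end{cases}$$

**Theorem 2.** *Let $A\ge1$, $\ \varepsilon,\eta\in[0,A\sigma]$ and $C\sigma\in[1/A,A]$. For every $n$ and $K$,*

$$\mathbb E\|\hat f-f_0\|^2\le c'_A\,\sigma^2d\,\log\big(2+\min(d,\sigma/\eta)\big),$$

*where $c'_A$ depends only on $A$.*

For $\eta=0$ and fixed $\varepsilon/\sigma$ and $C\sigma$, the two theorems give $\inf_Ke=(\log n)^{-1+o(1)}$. If $A$ grows slowly with $n$, Theorem 1 shows that the efficiency tends to zero under every rule for selecting $(\varepsilon,C)$. This includes crossvalidation, ν–SV regression, and selection by the true error.

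We prove Theorem 1 here and Theorem 2 in Section 4. By scaling we take $\sigma=1$.

### Elements

An *element* is a linear design with parameters $(x,v)$, where $x\in\mathbb R$ is distinguished. Its size $|g|$ is its number of rows $X_l$. We identify it with the random function

$$g(x)=\min_v\sum_l|\xi_l-X_l\cdot(x,v)|_\varepsilon .$$

We use only elements generated from a single observation, $g(x)=|\xi-x|_\varepsilon$, by three operations:

- *doubling*, $g(2x)$;
- *parallel connection*, $g_1(x)+g_2(x)$;
- *series connection*, $\min_{x_1}[g_1(x_1)+g_2(x-x_1)]$.

The operands always have independent noise. Each such $g$ is convex and piecewise linear with **integer slopes**, and $g(-\,\cdot)$ has the same law as $g$.

Let $I(g)=[Z-W,Z+W]$ be the set of minimizers. Let $J(g)\supset I(g)$ be the interval of points at which $\partial g$ meets $[-1,1]$. We need three facts.

**(F1)** We have $g(x)\ge\min g+\operatorname{dist}(x,I(g))$. By induction on the construction, $|Z|+W\le\sum_l(|\xi_l|+\varepsilon)$.

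**(F2)** Under series connection the convex conjugates add. Hence the intervals $I$ add, and so do the intervals $J$.

**(F3)** Suppose $I(g_1)/2\subset J(g_2)$, and let $g=g_1(2\,\cdot)+g_2$. Then $I(g)\subset I(g_1)/2$, because slope 2 outweighs slope 1. On that interval $g-g_2$ is constant, so $I(g)$ is a point if $I(g_2)$ is.

Write $\pi(g)=P(W>0)$. We say that $g$ has *spread* λ if $P(I(g)\subset[\lambda,\infty))\ge1/16$. The aim is an element with tiny π whose squared spread is nearly as large as its size.

### Narrowing the Tube

**Lemma 1.** *Each $\varepsilon_0\ge0$ has a neighbourhood $U$ in $[0,\infty)$ and an element $g$ such that, for all $\varepsilon\in U$,*

$$J(g)=\mathbb R,\qquad \sup_xP(x\in I(g))\le e^{-40},\qquad P(I(g)\subset[1,\infty))\ge1/13 .$$

*Proof.* We find, for $\varepsilon=\varepsilon_0$, an element with $J=\mathbb R$ and a number $s\ge1$ such that $(Z,W)/s$ is arbitrarily close in law to $(N(0,1),0)$. Its endpoints will be formed from the $\xi_l\pm\varepsilon$ by sums and order statistics. Their law is thus continuous in ε, and the lemma follows. For $\varepsilon=0$ a single observation suffices, so let $\varepsilon>0$.

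Call an element *capped* if it is a single observation, or the series connection of some element with a single observation. A capped element has $J=\mathbb R$, so it equals $\operatorname{dist}(\cdot,I)$ plus a constant. Its left endpoint $Z-W$ has an independent Gaussian summand, and hence a positive continuous density $p$. Put

$$Q=2p(0),\qquad G=2P(Z-W>0)\in(0,1),\qquad\gamma=Q/G .$$

Connect $r$ copies in parallel, and let $[Z_r-W_r,Z_r+W_r]$ be the set of minimizers. The slope $S_r(x)$ is a sum of $r$ independent variables with values in $\{0,\pm1\}$. Each has mean $P(|Z-W|\le x)=Qx+o(x)$ for $x\downarrow 0$, and variance tending to $G$.

For $x\ge0$ and large $r$ we have $P(S_r(x)\le0)\le e^{-crx^2}$. On bounded intervals this is Hoeffding's inequality. For large $x$ it follows from the bound $2^rP(Z+W\ge x)^{r/2}$ and (F1). Thus $\sqrt r(Z_r\pm W_r)$ are uniformly subgaussian. By the central limit theorem both converge in law to $N(0,G/Q^2)$.

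The lattice local limit theorem gives

$$\sqrt r\,P\big(S_r(t/\sqrt r)=0\big)\to(2\pi G)^{-1/2}e^{-Q^2t^2/2G}.$$

The left side is at most $c'e^{-ct^2}$. Indeed, for $0\le t\le\sqrt r$ one half of the sum must be nonpositive, and the other half then takes a prescribed value with probability $O(r^{-1/2})$. For $t>\sqrt r$ the tail bound suffices. Since $2\,\mathbb EW_r=\int P(S_r(x)=0)\,dx$, we obtain

$$r\,\mathbb EW_r\to\frac1{2Q},\qquad r\,\mathbb EW_r^2\to0,\qquad r\,\mathbb EZ_r^2\to\frac G{Q^2}.$$

Fix $v>0$. Connect $\lceil vrQ^2/G\rceil$ of these groups and one more observation in series. As $r\to\infty$, the resulting capped elements satisfy

$$(Z,W)\Rightarrow\big(N(0,s^2),\,a\big),\qquad s^2=1+v,\quad a=\varepsilon+\gamma v/2. \tag{2}$$

Because of the Gaussian summand, their values of γ converge too. The limit is the hazard rate of $N(-a,s^2)$ at 0, which is at most $a/s^2+1/s$. This tends to $\gamma/2$ as $v\to\infty$.

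Hence γ can be reduced by a factor $2/3$, and by iteration it can be made arbitrarily small. Finally use (2) with $v=1/\gamma$, which gives $a/s\le(\varepsilon+1/2)\sqrt\gamma$. ∎

Fix this element and an interval $U\subset[0,A]$ on which the conclusions of Lemma 1 hold. The following constructions do not depend on $\varepsilon\in U$, and all estimates are uniform in it.

Let $L$ be a large parameter. We call an event *negligible* if its probability is at most $e^{-L^2/3}$. All exceptional events so described are unions of at most $\exp(\log^6L)$ events of probability $O(e^{-L^2/2})$. In particular, outside a negligible event all $|\xi_l|\le L$.

### Removing the Tube

**Lemma 2.** *Let $g$ have spread λ. Let $\bar g$ be the series connection of $k\ge L^2$ copies, where $k\pi(g)\le1/100$.*

*(a) We have $\pi(\bar g)\le k\pi(g)$ and $P(I(\bar g)\subset[\lambda\sqrt k/8,\infty))\ge1/13$.*

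*(b) Outside a negligible event, if all copies have $I\subset[-\Lambda,\Lambda]$, then $I(\bar g)\subset 2L\sqrt k\,[-\Lambda,\Lambda]$.*

*(c) Suppose $P(\sup J(g)-\sup I(g)\ge a)\ge q$ and $qk\ge4L^2$. Then, outside a negligible event, $J(\bar g)\supset I(\bar g)+\frac{qk}2[-a,a]$.*

*Proof.* Use (F2). The centres $Z_j$ are symmetric, so given their moduli they have independent random signs.

(a) With probability $1-e^{-k/64}$ we have $\sum Z_j^2\ge k\lambda^2/16$. By the Paley–Zygmund inequality, $\sum Z_j\ge\frac12(\sum Z_j^2)^{1/2}$ with conditional probability at least $3/32$. Subtract the probability, at most $1/100$, that some $W_j$ is positive.

(b) Apply Hoeffding's inequality to the signs. More than $L^2$ of the $W_j$ are positive with probability at most $100^{-L^2}$.

(c) Apply Chernoff's bound on each side of $I(\bar g)$. ∎

**Lemma 3.** *For large $L$ there is an element with spread 1 and*

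$$|g|\le\exp(\log^4L),\qquad\pi(g)\le e^{-2L},\qquad P\big(J(g)\not\supset[-1,1]\big)\le e^{-2L}.$$

*Proof.* Put $r_0=\lceil\log^2L\rceil$ and $k=\lceil e^{10r_0}\rceil$. A *step* takes $r$ copies of the current element, forms

$$\tilde g(x)=\sum_{j=0}^{r-1}g_j(2^jx),$$

and connects $k$ copies of $\tilde g$ in series. Starting from Lemma 1, we take one step with $r=r_0$ and then $\lceil\log_2L\rceil$ steps with $r=2$.

We maintain numbers $1\le\lambda\le\Lambda$ with two properties. First, $P(I\subset[\lambda,\infty))\ge1/13$. Second, outside a negligible event, $I\subset[-\Lambda,\Lambda]$ and $J\supset[-4\Lambda,4\Lambda]$. Initially $\lambda=1$, $\Lambda=L^2$ and $J=\mathbb R$.

Outside a negligible event, the slope of $\tilde g$ on $[-2\Lambda,2\Lambda]$ is $\sum2^js_j(x)$, where $s_j(x)\in\{0,\pm1\}$ is the slope of $g_j$ at $2^jx$. This has three consequences.

1. The last term dominates, so $I(\tilde g)\subset2^{1-r}I(g_{r-1})$. Thus $\tilde g$ has spread $2^{-r}\lambda$.
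2. The slope vanishes only where all $s_j$ vanish.
3. Suppose $I(g_{r-1})\subset(-\infty,0]$ and all other $I(g_j)\subset[\lambda,\infty)$. Then the slope on $(0,2^{-r}\lambda)$ is $2^{r-1}-(2^{r-1}-1)=1$. Hence Lemma 2(c) applies with $a=2^{-r}\lambda$ and $q=16^{-r}$.

We first control π. If $r$ intervals have a common point, then the left endpoint of one of them lies in all the others. In the first step this gives $\pi(\tilde g)\le r_0e^{-40(r_0-1)}\le k^{-3}$, so the new element has $k\pi\le1/k$.

In later steps $\pi(\tilde g)\le\pi(g)^2$ up to a negligible term. The number $k\pi$ is therefore squared at each step, up to such terms. The hypothesis of Lemma 2 holds throughout, and at the end $\pi\le e^{-2L}$.

By Lemma 2 we may take

$$\lambda'=2^{-r}\lambda\sqrt k/8\ \ge\lambda,\qquad\Lambda'=2L\sqrt k\,\Lambda .$$

The requirement on $J$ is preserved if $32^{-r}k\lambda/2\ge5\Lambda'$, that is, if

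$$\sqrt k\ge20L\,32^r\Lambda/\lambda .$$

In the first step this holds because $32<e^5$. Each step multiplies $\Lambda/\lambda$ by $2^{r+4}L$, so this ratio stays below $e^{3r_0}$. The condition therefore holds in the later steps as well. The final size is $\exp(O(\log^3L))$. ∎

This element is wasteful, since its size is far larger than the squared spread we have guaranteed. However, one such component can protect the sum of a great many cheaper elements.

**Lemma 4.** *For large $L$ there is an element with $|g|\le\exp(\log^5L)$, $\ \pi(g)\le e^{-L}$, and spread $\lambda\ge1$ satisfying*

$$\lambda^2\ge c\,c_0^{-\log^*L}\,|g| .$$

*Here $c_0$ is absolute and $c>0$ does not depend on $L$.*

*Proof.* For $L$ in any bounded range this follows from Lemma 3. For larger $L$, let $g'$, with spread $\lambda'$, be the element already constructed for $L'=\log^5L$.

Let $g_1$ be the series connection of $k=\lceil\exp(3\log^4L)\rceil$ copies of $g'$. Then $k\pi(g')\le1/100$. By (F1) and Lemma 2(b), outside a negligible event,

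$$I(g_1)\subset[-b,b],\qquad b=\lceil4L^2|g'|\sqrt k\,\rceil .$$

Let $g_2$ be the series connection of $b$ elements from Lemma 3. Its size is at most $k|g'|$. With probability at least $1-2be^{-2L}$, the interval $I(g_2)$ is a point and $J(g_2)\supset[-b,b]$.

Set $g=g_1(2\,\cdot)+g_2$. By (F3) and Lemma 2(a), $\pi(g)\le e^{-L}$ and $g$ has spread $\lambda=\lambda'\sqrt k/16$. Also $|g|\le2k|g'|\le\exp(\log^5L)$. Thus

$$\lambda^2/|g|\ge\lambda'^2/(512\,|g'|).$$

Two applications of $L\mapsto\log^5L$ bring a large $L$ below $\log L$. The recursion therefore has at most $2\log^*L$ levels. ∎

### Merging Errors

The next design adds up about $m$ errors of size $s$ and places the total on one observation. This raises their squared norm from $ms^2$ to $m^2s^2$.

**Lemma 5.** *For large $m$ there is a design with $N\le2^{11m}$ rows with the following property. For each $\varepsilon\in U$, with probability at least $1/10$, every μ in its column span whose loss $\sum|\xi_l-\mu_l|_\varepsilon$ is within 3 of the minimum satisfies*

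$$\|\mu\|^2\ge c\,c_0^{-\log^*(10m)}\,mN .$$

*Proof.* Take $g$ and λ from Lemma 4 with $L=10m$. Let $g_0,\dots,g_m$ each be a series connection of $b=2^{10m}$ copies of $g$. Denote their distinguished parameters by $x_0,\dots,x_m$ and their centres by $Z_0,\dots,Z_m$. With probability tending to one, $I(g_i)=\{Z_i\}$ for all $i$.

The $Z_i$ are independent, with common variance $s^2\ge b\lambda^2/8$. By (F1) and the Berry–Esseen theorem, their distribution function is within $O(|g|^3/\sqrt b)=o(1/m)$ of that of $N(0,s^2)$.

Put $M=100m$ and $S^*=\{i\ge1:Z_i>Z_0\}$. With probability at least $0.13-o(1)$,

$$s\le Z_0\le2s,\qquad|Z_i-Z_0|\ge Z_0/M\ \ (i\ge1),\qquad|S^*|\ge m/50. \tag{3}$$

Introduce new parameters $v_1,\dots,v_m$, and $a_S$ for nonempty $S\subset\{1,\dots,m\}$. Let $\delta=1/(8mM)$, $\delta'=2^{-m}\delta$, and

$$\ell_S=\sum_{i\in S}v_i-\sum_{i\notin S}v_i-(|S|-1)x_0 .$$

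Add one row for each of the following linear forms:

$$\begin{aligned}
&\text{(i)}&&\tfrac14\Big(x_i-\sum_{S\ni i}a_S\Big),\quad\tfrac14|S|a_S;\\
&\text{(ii)}&&\delta\big(v_i-M(x_i-x_0)\big),\quad\delta v_i,\quad\delta(v_i-x_0);\\
&\text{(iii)}&&\delta'(a_S-\ell_S),\quad\delta'a_S,\quad\delta'(a_S-x_0).
\end{aligned}$$

There are at most $5\cdot2^m$ new rows, so $N\le3mb|g|\le 2^{11m}$.

Let Ψ be $\sum g_i(x_i)$ plus the sum of the absolute values of these forms. With probability tending to one, Ψ differs uniformly by $O(2^m)$ from the true loss minimized over the inner parameters of the $g_i$.

Assume (3) and $I(g_i)=\{Z_i\}$. Consider the point

$$x^*=Z,\qquad v_i^*=Z_0\mathbf 1\{i\in S^*\},\qquad a_S^*=Z_0\mathbf 1\{S=S^*\}.$$

Here $v_i^*$ is the median of $M(Z_i-Z_0)$, $0$ and $Z_0$. At this point $\ell_S=Z_0(1-|S\triangle S^*|)$, so $a_S^*$ is the median of $\ell_S$, $0$ and $Z_0$. A sum of distances to three points grows with slope at least 1 away from their median.

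Let $E=\|x-Z\|_1$. Relative to the starred point, the four parts of Ψ change as follows.

- $\sum g_i$ increases by at least $E$, by (F1).
- Group (i) is at least $\frac14\sum_{i\ge1}|x_i|$, with equality at the starred point. It decreases by at most $E/4$.
- Group (ii) changes by at least $\delta\|v-v^*\|_1-2mM\delta E$.
- Group (iii) changes by at least $\delta'\|a-a^*\|_1-\delta(\|v-v^*\|_1+mE)$.

Adding these gives $\Psi-\Psi^*\ge\delta'\|a-a^*\|_1$.

Every near minimizer therefore has $|a_{S^*}-Z_0|=O(m^24^m)=o(s)$. Its fitted value on the row $\frac14|S^*|a_{S^*}$ is at least $ms/400$. The square of this is at least a constant times $mN\lambda^2/|g|$. ∎

### Proof of Theorem 1

By Lemma 1 and compactness, $[0,A]$ is covered by intervals $U_1,\dots,U_\nu$ of the above kind. Let $m=\lfloor(\log_2n)/22\rfloor$, so that the corresponding designs have $N_j\le\sqrt n$ rows. Take $\lfloor n/(2\nu N_j)\rfloor$ copies of the $j$th design, each with its own parameters. Let $V$ be the span of the resulting block diagonal design. It uses at most $n/2$ rows.

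Choose a grid of mesh $1/N_j$ in $U_j$. By Hoeffding's inequality and a union bound, with probability tending to one the following holds at every grid point: at least $1/20$ of the copies of the $j$th design satisfy the conclusion of Lemma 5.

Changing ε by $1/N_j$ changes the loss of such a block by at most 1. Hence, for all $\varepsilon\le A$, every $\mu\in V$ that minimizes the loss of each block to within 1 satisfies

$$\|\mu\|^2\ge c_A\,c_0^{-\log^*n}\,n\log n. \tag{4}$$

Now put $K=\tau^2P_V\oplus\tau I$. Here $P_V$ is the orthogonal projection onto $V$, and the identity acts on the remaining points, of which there are at least $n/2$. For fixed $n$ we take τ large.

At each remaining point $|\hat f_i|=\min(C\tau,(|y_i|-\varepsilon)_+)$, while $f_{0,i}$ is of order $\sqrt\tau$. There are three cases.

**Case $\varepsilon>A$.** The error at each remaining point is at least $\min(|f_{0,i}|,A-|\xi_i|)$. With probability tending to one this is at least $A-1$ at $n/4$ points.

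**Case $\varepsilon\le A$, $C\le\tau^{-3/4}$.** At the remaining points $|\hat f_i|\le\tau^{1/4}$. The error tends to infinity with τ.

**Case $\varepsilon\le A$, $C>\tau^{-3/4}$.** On $V$ write $f_0=\tau\zeta$. The error μ minimizes, block by block,

$$\sum_l|\xi_l-\mu_l|_\varepsilon+\frac{\langle\zeta,\mu\rangle}{C\tau}+\frac{\|\mu\|^2}{2C\tau^2}.$$

We may assume $\|\mu\|\le n$, since otherwise the bound holds. Minimizers of the first term are bounded uniformly in $\varepsilon\le A$, and $1/(C\tau)\le\tau^{-1/4}$. For large τ, therefore, μ minimizes the loss of each block to within 1, and (4) applies. ∎

No prior was used up to (4). That bound also holds for unregularized regression on $V$ with any fixed target in $V$, where least squares has risk at most $n/2$.

## 4 Arbitrary Kernels

We now prove Theorem 2. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $A$.

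We allow $u$ in (1) to have any even density on $[-1,1]$ bounded by 1. By continuity of the minimizer and Fatou's lemma, we may assume that this density is smooth and that $\eta>0$. Points with $K_{ii}=0$ are discarded.

Let $D(r)=\operatorname{dist}(r,\{\pm\varepsilon\})$ and $\psi_t=\rho_t'$. The function $\rho_t(r)$ is jointly convex in $(r,t)$, and

$$|\partial_t\psi_t|\le\psi_t'\le2/t,\qquad0\le\partial_t\rho_t(r)\le\mathbf 1\{D(r)\le t\}.$$

Write $f_0=K^{1/2}\zeta$, so that $z=(\xi,\zeta)$ is standard Gaussian. Let $H=K(I+K)^{-1}$ and $h_i=H_{ii}$, so $\sum h_i=d$. The vector $b=K^{1/2}(I-H)\zeta$ satisfies $\mathbb Eb_i^2\le h_i$.

We compare (1) with problems in which each observation has its own rounding:

$$F(z,t)=\min_w\ \frac{\|w\|^2}{2C}+\sum_i\rho_{t_i}(r_i),\qquad r=\xi-\mu,\quad\mu=K^{1/2}(w-\zeta).$$

At the minimizer put $s_i=\psi_{t_i}(r_i)$ and $\beta_i=\partial_t\rho_{t_i}(r_i)$. Then $w=CK^{1/2}s$. We always take $t_i=t(\xi_i)$, where $t(\cdot)$ is even, $\frac12$–Lipschitz and has values in $[\eta,A]$. The choice $t\equiv\eta$ gives $\mu=\hat f-f_0$.

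### Small Errors

Fix $i$. Let $\mathbb E_i$ denote expectation over $\xi_i$ alone, and write $\mu_i=m(\xi_i)$.

Minimizing first with $\mu_i$ fixed leaves $q(\mu_i)+\rho_{t_i}(\xi_i-\mu_i)$. Here $q$ is strictly convex and does not involve $\xi_i$. At fixed $t_i$,

$$\partial\mu_i/\partial\xi_i=j_i:=\psi'/(\psi'+q'')\in[0,1],\qquad|\partial\mu_i/\partial t_i|\le j_i .$$

Hence $j_i/2\le m'\le3j_i/2$, and $s_i=q'(m)$ is nondecreasing in $\xi_i$. With $\Delta(x)=\min(x^2,|x|)$, define

$$m_0=m(0),\qquad W_i=\mathbb E_im',\qquad V_i=W_i+\Delta(m_0),\qquad B=2A+3 .$$

Integrating $m'$, and using $|m(x)-m_0|\le\frac32|x|$, gives

$$\sup_{|x|\le B}|m(x)-m_0|\le c_1W_i,\qquad\mathbb E_i|m-m_0|+\mathbb E_i(m-m_0)^2\lesssim W_i. \tag{5}$$

For an interval $X$, $|u|\le1$ and $\delta>0$ we also have

$$\operatorname{Leb}\{x\in X:D(x+ut(x)-m(x))\le\delta\}\le8\delta+2\int_Xm'. \tag{6}$$

To see this, let $p(x)=x+ut(x)-m(x)$. Then $\int_X\mathbf 1\{D(p)\le\delta\}\,p'\le4\delta$ and $p'\ge\frac12-m'$.

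**Lemma 6.** *We have $\mathbb E\|w\|^2+\sum\mathbb EV_i\lesssim d$. By (5), therefore,*

$$\sum\mathbb E\Delta(\mu_i)+\sum\mathbb E\min(\mu_i^2,\xi_i^2)\lesssim d .$$

The quantity $\sum\Delta(\mu_i)$ is the error measure of [6].

*Proof.* Let $\chi(a)=-\mathbb E[\psi_{t(\xi_i)}(\xi_i-a);\,|\xi_i|\le B]$. This function is odd and nondecreasing. Since $x\mapsto x+ut(x)$ is bi–Lipschitz, $|\chi(a)|\asymp\min(|a|,1)$.

If $a=m_0-c_1W_i\ge-1$, then $s_i=-1$ for $\xi_i\le-B$, and so $\mathbb E_is_i\le-\chi(a)$. Combine this with its mirror image and (5), treating $|m_0|\ge2c_1W_i$ and $|m_0|<2c_1W_i$ separately. This gives

$$(\mathbb E_is_i)^2\lesssim V_i,\qquad\mathbb E_i\,\mu_is_i\le-c\Delta(m_0)+c'W_i .$$

Gaussian integration by parts in ζ yields

$$\mathcal D:=\mathbb E\langle w,\zeta\rangle=\mathbb E\operatorname{tr}(CK\,\partial s/\partial y)=\sum\mathbb Ej_i\asymp\sum\mathbb EW_i,$$

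where the derivative is taken at fixed $t$. Since $C\langle\mu,s\rangle=\|w\|^2-\langle w,\zeta\rangle$, we get $\mathbb E\|w\|^2+\sum\mathbb EV_i\lesssim\mathcal D$.

Finally, $b$ does not depend on ξ. By the Cauchy–Schwarz inequality,

$$\mathcal D=\mathbb E\langle w,H\zeta\rangle+C\sum\mathbb E[b_i\,\mathbb E_is_i]\lesssim\sqrt{d\,\mathcal D}.$$

Hence $\mathcal D\lesssim d$. ∎

### Rounding the Corners

For $0<\theta\le1/16$ we use

$$t_\theta(x)=\max\Big\{\eta,\ \theta\min\big(1,\sqrt{D(x)}-\theta^{1/4}\big)\Big\}.$$

Its Lipschitz constant is at most $\theta^{3/4}$. Where $t_\theta>\eta$ we have $D\ge\sqrt\theta$ and $t_\theta\le D/2$. Consequently

$$t_\theta(x)>\eta\ \text{ and }\ D(x-a)\le t_\theta(x)\quad\Longrightarrow\quad|a|\ge\sqrt\theta/2. \tag{7}$$

For the problem with this rounding, define

$$\Phi_\theta=F(z,t_\theta)-F(z,\eta),\qquad S_\theta=\mathbb E\sum\beta_i(t_i-\eta),\qquad\Gamma(\theta)=\frac{S_\theta-\mathbb E\Phi_\theta}{\theta}+d\sqrt\theta .$$

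As $F$ is nondecreasing and convex in $t$, we have $\Phi_\theta\ge0$ and $\mathbb E\Phi_\theta\le S_\theta$. For $\theta\le\eta$ we have $\Gamma(\theta)=d\sqrt\theta$.

**Lemma 7.** *We have $S_{1/16}\lesssim d$ and $\int_0^{1/16}\Gamma(\theta)\,d\theta/\theta\lesssim d$.*

*Proof.* The first claim follows from (7) and Lemma 6.

For the second, note that $\partial_\theta\Phi_\theta=\sum\beta_i\partial_\theta t_i$. Where $t_i>\eta$, the quantity $\theta\partial_\theta t_i$ equals $t_i$ or $t_i-\theta^{5/4}/4$. The second value occurs only if $|\xi_i|\le B$. Thus

$$S_\theta\le\theta\,\partial_\theta\mathbb E\Phi_\theta+\theta^{5/4}\sum P\big(|\xi_i|\le B,\ t_i>\eta,\ D(r_i)\le t_i\big).$$

By (5) and (7), the $i$th event is empty unless $|m_0|+c_1W_i\ge\sqrt\theta/2$, and then $\theta\lesssim V_i$. In that case (6) bounds its conditional probability by a constant times $\theta+W_i\lesssim V_i$. The sum is therefore $\lesssim d$, and

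$$\frac{S_\theta-\mathbb E\Phi_\theta}{\theta^2}\le\partial_\theta\frac{\mathbb E\Phi_\theta}{\theta}+c\,d\,\theta^{-3/4}.$$

Integrate, and use $\mathbb E\Phi_{1/16}\le S_{1/16}$. ∎

### Transporting the Noise

Let $r$ be the residual of the original problem at $z$. Primed quantities refer to the problem with rounding $t_\theta$ at a second point $z'$. Put

$$\Xi_i=\rho_\eta(r_i)-\rho_{t_i'}(r_i')-s_i'(r_i-r_i')+\beta_i'(t_i'-\eta).$$

By joint convexity, $\Xi_i$ is the gap at $r_i$ between $\rho_\eta$ and an affine minorant of slope $s_i'$. Hence

$$\Xi_i\ge\max\big(0,\ |r_i|-s_i'r_i-2A\big). \tag{8}$$

**Lemma 8.** *Let $z$ have any law with relative entropy $\kappa<\infty$ with respect to the standard Gaussian. It can be coupled with a standard Gaussian $z'$ so that*

$$\mathbb E\sum\Xi_i\le S_\theta-\mathbb E\Phi_\theta(z)+c\,(\kappa/\theta+\theta^{3/2}d).$$

*Proof.* Convexity of $\|w\|^2$ and the identity $w'=CK^{1/2}s'$ give

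$$\sum\Xi_i\le\sum\beta_i'(t_i'-\eta)-\Phi_\theta(z)+\big[F(z,t)-F(z',t')-\langle s',y-y'\rangle\big].$$

Bound $F(z,t)$ by the value of its objective at $w'+\zeta-\zeta'$. With $k=\xi-\xi'$, the bracket is then at most $\|\zeta-\zeta'\|^2/2C+\sum(P_i+R_i)$, where

$$P_i=(\rho_{t_i}-\rho_{t_i'})(\xi_i-\mu_i'),\qquad R_i=\rho_{t_i'}(r_i'+k_i)-\rho_{t_i'}(r_i')-s_i'k_i .$$

Use the Knothe coupling. It obtains each coordinate of $z$ by monotone transport of the corresponding coordinate of $z'$, given the earlier ones. The conditional relative entropies $\kappa_j$ satisfy $\sum\mathbb E\kappa_j=\kappa$. By Talagrand's one dimensional inequality [11], each coordinate moves by at most $2\kappa_j$ in conditional mean square. This bounds the ζ term.

By (7),

$$P_i\le\theta^{3/4}|k_i|\,\mathbf 1\{|\mu_i'|\ge\sqrt\theta/2\}\le k_i^2/\theta+\theta^{5/2}\,\mathbf 1\{|\mu_i'|\ge\sqrt\theta/2\}.$$

Lemma 6 then gives $\sum\mathbb EP_i\lesssim\kappa/\theta+\theta^{3/2}d$.

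For $R_i$, condition on all coordinates of $z'$ except $x=\xi_i'$. This fixes the function $m$, the transport map of this coordinate, and its entropy $\kappa_i$. We have $R_i\le\min(2|k_i|,k_i^2/t_i')$.

If $\kappa_i$ exceeds a small constant, then $\mathbb E_iR_i\lesssim\sqrt{\kappa_i}\lesssim\kappa_i$. Otherwise Pinsker's inequality gives $|k_i|\le\delta:=c\sqrt{\kappa_i}$ for $|x|\le B$. We then split the range of $x$.

- Where $D(x)\ge4\sqrt\theta$, we have $t_i'\ge\frac\theta2\min(1,\sqrt{D(x)})$. Since $D^{-1/2}$ is locally integrable, this part contributes $\lesssim\kappa_i/\theta$.
- On $X=\{D<4\sqrt\theta\}$, we have $R_i\le2\delta\,P_u(D(r_i'+ut_i')\le\delta)$. Also $\int_Xm'\lesssim\min(W_i,\sqrt\theta)$. By (6) this part contributes $\lesssim\delta^2+\delta\theta^{1/4}\sqrt{W_i}\lesssim\kappa_i/\theta+\theta^{3/2}W_i$.

Sum over $i$ and apply Lemma 6. ∎

### Large Errors

Return to the original problem, and let $R=\mathbb E\|\mu\|^2<\infty$. Let $T$ run over the powers of two from a large constant $T_0$ onwards. We locate the errors exceeding $T$ with a message that carries little information.

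Let $\zeta''$ be an independent standard Gaussian vector, and put

$$\omega=w-H\zeta+T^2(I+K)^{-1/2}\zeta'' .$$

Call $i$ *heavy* if $h_i>T^{-6}$. There are at most $dT^6$ heavy points. Set $\hat\mu_i=\mu_i$ for heavy $i$, and $\hat\mu_i=(K^{1/2}\omega)_i$ otherwise. In the second case $\hat\mu_i-\mu_i$ is centred Gaussian with variance at most $2T^4h_i$. Define

$$v_i=\operatorname{sign}(\hat\mu_i)\mathbf 1\{|\hat\mu_i|\ge T/2\},\qquad N_T=\mathbb E\|v\|_1,$$

$$E_T=\sum_iP(|\hat\mu_i-\mu_i|>T/8)+\sum_iP\big(\min(|\mu_i|,|\xi_i|)>T/8\big).$$

A sixth moment bound and Lemma 6 give $\sum_TT^2E_T\lesssim d$. By Lemma 6 also

$$R\lesssim T_0d+\sum_TT^2(N_T+E_T). \tag{9}$$

The message consists of ω and the $v_i$ of the heavy points. It determines $v$. By the capacity bound for the Gaussian channel, the information in ω about $z$ is at most

$$\mathbb E\big(\|w-H\zeta\|^2+\|\mu+b\|^2\big)/2T^4\lesssim(R+d)T^{-4}.$$

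A variable $v_i$ with $P(v_i\ne0)=q$ has entropy at most $q\log(2e/q)\lesssim q\log T+T^{-10}$. So the mutual information between $z$ and the message satisfies

$$\mathcal I\lesssim N_T\log T+(R+d)T^{-4}.$$

Apply Lemma 8 to the conditional law of $z$ given the message. Then $z'$ is independent of $v$. Since $s'$ is an odd function of $z'$, we have $\mathbb E\langle v,s'\rangle=0$.

Suppose $v_i\ne0$ and neither event in $E_T$ occurs for $i$. Then $v_ir_i\le-T/4$, and (8) gives $\Xi_i\ge\frac T4(1+v_is_i')-2A$. Therefore

$$TN_T\lesssim TE_T+\mathbb E\sum|v_i|\Xi_i .$$

We bound the last term in two ways. One averages Lemma 8 over all messages. The other uses $\theta=1/16$ and only the messages with $v\ne0$, which have probability at most $N_T$. The result is

$$TN_T\lesssim TE_T+\min\big\{\mathcal I/\theta+\theta\Gamma(\theta),\ \ \mathcal I+dN_T\big\}. \tag{10}$$

In the first bound take $\theta\in[\theta_T,2\theta_T]$, where $\theta_T=c_2(\log T)/T$. For large $c_2$ the term containing $N_T$ is absorbed by the left side, and for large $T_0$ we have $2\theta_T\le 1/16$. Averaging over θ gives

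$$T^2N_T\lesssim T^2E_T+\frac{R+d}{T^2}+\log T\int_{\theta_T}^{2\theta_T}\Gamma(\theta)\frac{d\theta}\theta. \tag{11}$$

By the second bound in (10), the last term of (11) can be omitted once $T$ exceeds a large multiple of $d$. Where $2\theta_T\le\eta$, that term is at most a constant times $d\sqrt{\theta_T}\log T$, and these terms sum to $O(d)$.

For the remaining $T$ we have $\log T\lesssim\log(2+\min(d,1/\eta))$. The intervals $[\theta_T,2\theta_T]$ have bounded overlap. Lemma 7 and (9) therefore yield

$$R\lesssim T_0d+R/T_0^2+d\log\big(2+\min(d,1/\eta)\big).$$

Choosing $T_0$ large enough proves Theorem 2. ∎

## 5 Conclusions

Under Gaussian noise and a Gaussian process target, the linear rule of [10] carries a guarantee for function estimation at every sample size. With ε proportional to σ and $C$ proportional to $1/\sigma$, the squared error at the training inputs is within $O(\log(2+d))$ of the Bayes risk, for every kernel. The constant efficiency of the location problem, however, does not carry over, and no tuning of ε and $C$ restores it. The cause is the sharp corners of the loss. Rounding them as in [2], with $\eta=\varepsilon/2$ proportional to σ, keeps an insensitive zone and gives a constant efficiency bound for all kernels.

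For Vapnik's loss the two bounds differ by the factor $c_0^{\log^*n}$, and we do not know whether this factor is real. For tube widths that are unbounded multiples of σ we prove only that the worst case efficiency tends to zero. The unfavourable designs are specially constructed, so they do not conflict with the good behaviour observed in [10] for splines.

## References

[1] A. Canatar and S. Chung. Statistical mechanics of support vector regression. arXiv:2412.05439, 2024.

[2] W. Chu, S. S. Keerthi, and C. J. Ong. Bayesian support vector regression using a unified loss function. *IEEE Transactions on Neural Networks*, 15:29–44, 2004.

[3] T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774, 2020.

[4] I. Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993, 2026.

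[5] J. T. Kwok and I. W. Tsang. Linear dependency between ε and the input noise in ε–support vector regression. *IEEE Transactions on Neural Networks*, 14:544–553, 2003.

[6] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. arXiv:2007.07472, 2020.

[7] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208, 1956.

[8] B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12:1207–1245, 2000.

[9] H. Sifaou, A. Kammoun, and M.-S. Alouini. A precise performance analysis of support vector regression. arXiv:2105.10373, 2021.

[10] A. J. Smola, N. Murata, B. Schölkopf, and K.-R. Müller. Asymptotically optimal choice of ε–loss for support vector machines. In *ICANN'98*, 1998.

[11] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

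[12] V. Vapnik. *The Nature of Statistical Learning Theory.* Springer, New York, 1995.
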